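# An optimal choice of backward inertia for bounded monotone Hammerstein inclusions in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a real Hilbert space, and let $F,K:H\to 2^H$ be everywhere defined, bounded, maximal monotone maps for which $0\in u+KFu$ is solvable. The algorithm of Bello, Omojola and Yahaya for this inclusion has an inertial term that points backwards, and their experiments suggest switching it off. We ask how fast the algorithm can be made in the worst case. Given bounds on the data and a budget of $N$ evaluations, we take the constant inertia $1-(\log N)/N$ and a geometrically decreasing step at every second index. The resolvent residual is then $O(\log N/\sqrt N)$, with no continuity assumption. In infinite dimensions no deterministic or randomized algorithm improves this order, logarithm included, even if $F$ and $K$ are subdifferentials and all evaluations are exact. Under the original parameter conditions, which require summable inertia, the worst-case residual is at least of order $N^{-1/3}$ when $\dim H\ge2$.

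**Keywords:** Hammerstein inclusion; Maximal monotone maps; Backward inertia; Oracle complexity

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be measurable. When the nonlinearity $f$ in an integral equation of Hammerstein type has jumps, filling them in leads to the inclusion

$$0\in u(x)+\int_\Omega k(x,y)f\big(y,u(y)\big)\,dy. \tag{1.1}$$

Its abstract form in a real Hilbert space $H$ is

$$0\in u+KFu. \tag{1.2}$$

Throughout, $F,K:H\to2^H$ are maximal monotone, defined on all of $H$, and bounded on bounded sets.

The composition $KF$ need not be monotone. Chidume and Zegeye [6] overcame this by working on $E=H\times H$ with the monotone map

$$T(u,v)=(Fu-v)\times(Kv+u). \tag{1.3}$$

The first components of its zeros are exactly the solutions of (1.2). Minjibir and Mohammed [12] applied a regularized iteration of Bruck's type [4] to $T$ under a continuity assumption. Bello et al. [3] removed that assumption and added an inertial term. With $w_n=(u_n,v_n)$, their algorithm reads

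$$\begin{cases} r_n=w_n+c_n(w_{n-1}-w_n),\\ w_{n+1}=r_n-\lambda_n\zeta_n-\lambda_n\theta_nr_n,\qquad \zeta_n\in Tr_n,\ n\ge2.\end{cases} \tag{1.4}$$

**Theorem 1.1** (Bello et al. [3]) *Suppose that (1.2) is solvable. Let $\lambda_n,\theta_n\in(0,1)$ and $c_n\in[0,1)$ satisfy*

$$\theta_n\to0,\quad \frac{\lambda_n}{\theta_n}\to0,\quad \sum\lambda_n\theta_n=\infty,\quad \frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\to0,\quad \sum c_n<\infty .$$

*If $\lambda_n/\theta_n$ stays below a constant depending on the data, then $\{u_n\}$ converges strongly to a solution of (1.2).*

Inertial methods usually extrapolate beyond $w_n$, whereas (1.4) moves back towards $w_{n-1}$. From their experiments with a multivalued $F$, the authors of [3] conclude that the best value of $c_n$ seems to be zero. This raises the following question.

*Can the backward term in (1.4) improve the worst-case rate for multivalued $F$ and $K$, and how close can it bring (1.4) to the best of all algorithms?*

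We measure the error by the resolvent residual $\|w-(I+T)^{-1}w\|$. The plain residual is unsuitable: for $F=\partial\|\cdot\|$ and $K=I$, the distance from $0$ to $u+KFu$ exceeds one at every point other than the solution.

For Lipschitz maps, anchored extragradient methods give residuals of order $1/N$ (see Yoon and Ryu [17]). Without continuity, the closest result we know concerns subdifferentials. It uses the recursive regularization of Allen-Zhu [1], and it also holds in expectation for stochastic subgradients.

**Theorem 1.2** (Davis and Drusvyatskiy [7]) *Let $\varphi$ be the sum of a convex $M$-Lipschitz function on $\mathbb R^d$ and the indicator function of a closed convex set of diameter $D$. For small $\varepsilon$, a point $x$ with $\|x-\operatorname{prox}_\varphi x\|\le\varepsilon$ can be computed from $O\big((M^2+D^2)\varepsilon^{-2}\log^3(D/\varepsilon)\big)$ subgradients and projections.*

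Recursive regularization has also been developed for Lipschitz monotone maps evaluated with noise; see Chen and Luo [5] and the single-loop method of Lee and Kim [11]. In that setting, Yoon and Loizou [16] and Tyurin et al. [15] recently obtained a noise term of order $\varepsilon^{-2}\log^2(1/\varepsilon)$. Foster et al. [8] proved a lower bound of order $\varepsilon^{-2}\log(1/\varepsilon)$. Their argument rests on the noise and does not apply to exact evaluations.

We prove three results, for the class of problems with fixed bounds $R$ and $M$ described in Definition 2.2. The two lower bounds assume $M\ge7R$.

- With $c_n\equiv1-(\log N)/N$ and steps depending on $N$, $R$ and $M$, algorithm (1.4) reaches residual $O(\log N/\sqrt N)$ after $N$ evaluations (Theorem 3.1).
- In infinite dimensions this order is optimal among all algorithms, including randomized ones (Theorem 3.2 and Corollary 3.3). The same proofs show that the exact complexity for Lipschitz convex functions is $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Corollary 3.5).
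- If $\dim H\ge2$, every parameter choice allowed in Theorem 1.1 has worst-case residual at least of order $N^{-1/3}$, and at least of order $N^{-1/4}$ along a subsequence (Theorem 4.1).

The first result works because, for $c_n$ near one, the odd and even iterates of (1.4) form two weakly coupled sequences. One takes the forward steps and the other serves as a slowly moving anchor. This coupling resembles elastic averaging [18]. Combined with geometric steps, which are classical in subgradient methods [10], it acts as a recursive regularization. Negative momentum has been studied for smooth games by Gidel et al. [9] and Shugart et al. [14].

The second result follows the Nemirovsky–Yudin principle of revealing one coordinate per evaluation [13]. To our knowledge, the function constructed for it is new, as is the squared logarithm in a lower bound for exact evaluations.

## 2 Preliminaries

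We give $E$ the product inner product and use standard facts on monotone maps from [2]. The map $T$ is maximal monotone. For $\gamma>0$, the resolvent $J_\gamma=(I+\gamma T)^{-1}$ is defined on all of $E$, its fixed points are the zeros of $T$, and both $J_\gamma$ and $I-J_\gamma$ are nonexpansive.

**Definition 2.1** A point $w\in E$ is a *$(\delta,\varepsilon)$-solution* if there are $w'\in E$ and $g\in Tw'$ with $\|w-w'\|\le\delta$ and $\|g\|\le\varepsilon$. The *residual* of $w$ is $\rho(w)=\|w-J_1w\|$.

If $w'=(u',v')$ and $g=(g_1,g_2)$, then $u'$ solves the perturbed inclusion $g_2\in u'+K(Fu'-g_1)$. The two notions are related as follows:

$$w\text{ is a }(\rho(w),\rho(w))\text{-solution, and every }(\delta,\varepsilon)\text{-solution has }\rho(w)\le\delta+\varepsilon. \tag{2.1}$$

Indeed, $w-J_1w\in TJ_1w$. Conversely, $g\in Tw'$ gives $w'=J_1(w'+g)$, so $\rho(w')\le\|g\|$, and $\rho$ is $1$-Lipschitz.

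**Definition 2.2** For $R,M>0$, the class $\mathcal P(R,M)$ consists of the triples $(F,K,w_0)$, with $w_0\in E$, for which $T$ has a zero $w^*$ such that

$$\|w^*\|\le R,\qquad\|w_0-w^*\|\le R,\qquad \|\zeta\|\le M\ \text{ whenever }\zeta\in Tw,\ \|w-w^*\|\le2R .$$

Every solvable problem, with any starting point, belongs to some such class. We always start (1.4) from $w_1=w_2=w_0$.

The rest of this section constructs the convex function used in Theorem 3.2.

**Lemma 2.3** *Let $f:\mathbb R^d\to\mathbb R$ be the supremum of a family $\mathcal B$ of affine functions, and let $g\in\partial f(p)$. Then there are finite convex combinations $b_i$ of members of $\mathcal B$ with $\nabla b_i\to g$ and $b_i(p)\to f(p)$.*

*Proof* Since $b(p)\le f(p)$ for $b\in\mathcal B$, it suffices to show that $(g,f(p))$ lies in the closed convex hull of $\{(\nabla b,b(p)-r):b\in\mathcal B,\ r\ge0\}$. If it does not, separation gives $z\in\mathbb R^d$ and $\tau\ge0$ with

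$$\langle g,z\rangle+\tau f(p)>\sup_{b\in\mathcal B}\big(\langle\nabla b,z\rangle+\tau b(p)\big).$$

Increasing $\tau$ preserves this inequality, so we may assume $\tau>0$. Then $f(p)+\langle g,z/\tau\rangle>f(p+z/\tau)$, which contradicts $g\in\partial f(p)$. □

Fix an integer $N$ and a real number $L$ with $1\le L\le\sqrt N/4$, and put

$$s=\frac L{\sqrt N}\le\frac14,\qquad m=\frac NL\ge16,\qquad \kappa_n=\frac{e^{-23n/m}}{\sqrt m},\qquad h=\frac{e^{-34L}}{\sqrt m}.$$

We work in $\mathbb R^{N+1}$. Let $V_n$ be the span of the first $n$ coordinate vectors, with $V_0=\{0\}$. Define a convex lower semicontinuous function $W\ge1$ by

$$W(\xi)=(1-4\|\xi\|^2)^{-m}\ \text{ if }\|\xi\|<\tfrac12,\qquad W(\xi)=+\infty\ \text{ otherwise}.$$

A *weight* $\nu$ is a finitely supported nonnegative measure on the set of $1$-Lipschitz affine functions on $\mathbb R^{N+1}$. We write $|\nu|$ for its mass and set $\ell_\nu=\sum_\ell\nu(\ell)\,\ell$. For $\nu\ne0$, its mean gradient is $\xi_\nu=\nabla\ell_\nu/|\nu|$. For $0<a\le1$ and a weight $\pi$, define

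$$Q_a(\pi)=\max_{0\le\nu\le\pi}|\nu|\big(1-aW(\xi_\nu)\big),\qquad Q(\pi)=6\int_0^1aQ_a(\pi)\,da, \tag{2.2}$$

where $\nu=0$ contributes the value $0$. The maximum exists by upper semicontinuity and compactness, and it is nonincreasing in $a$. For $|\pi|=1$, put $t_\pi=(1-\|\xi_\pi\|^2)^{1/2}$.

**Lemma 2.4** *Each $Q_a$ is nonnegative, positively homogeneous and superadditive. If $|\pi|=1$, then $Q_a(\pi)\le\frac65t_\pi$ and $Q(\pi)\le\frac65t_\pi$. If also $\|\xi_\pi\|\le s$, then $\kappa_NQ(\pi)\ge h$.*

*Proof* The expression maximized in (2.2) is positively homogeneous in $\nu$, and it is superadditive because $W$ is convex. This gives the first assertion.

Let $|\pi|=1$, and let $0\ne\nu\le\pi$ with $\|\xi_\nu\|<1/2$. Then $\|\xi_\pi\|\le|\nu|/2+(1-|\nu|)$, so

$$t_\pi^2\ge|\nu|-\tfrac14|\nu|^2\ge\tfrac34|\nu|^2 .$$

Hence $Q_a(\pi)\le\frac65(1-a)t_\pi$, which implies both upper bounds.

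Finally, let $\|\xi_\pi\|\le s$. Taking $\nu=\pi$ for $a\le1/W(\xi_\pi)$, we get

$$Q(\pi)\ge W(\xi_\pi)^{-2}\ge(1-4s^2)^{2m}\ge e^{-32ms^2/3}\ge e^{-11L}.$$

Since $\kappa_N=e^{-23L}/\sqrt m$, the last assertion follows. □

We now define increasing families $\mathcal A_0,\dots,\mathcal A_N$ of affine functions. Let $\Delta_n$ denote the set of weights of mass one supported in $\mathcal A_n$. Start with $\mathcal A_0=\{0\}$ and put

$$\mathcal A_{n+1}=\mathcal A_n\cup\big\{x\mapsto\ell_\pi(x)+\kappa_nQ(\pi)+t_\pi x_{n+1}:\ \pi\in\Delta_n\big\}. \tag{2.3}$$

By induction, the members of $\mathcal A_n$ have gradients in the unit ball of $V_n$, and their values at $0$ are bounded. Hence the functions

$$f_n=\sup_{\ell\in\mathcal A_n}\ell,\qquad G_n=\sup_{\pi\in\Delta_n}\big(\ell_\pi+\kappa_nQ(\pi)\big)$$

are finite, convex and $1$-Lipschitz, and they depend only on $x_1,\dots,x_n$.

**Lemma 2.5** *For $0\le n<N$, we have $f_{n+1}=G_n$ and $G_{n+1}\le G_n$ on $V_n$.*

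*Proof* The equality follows from (2.3) and $G_n\ge f_n$.

For the inequality, take $\pi'\in\Delta_{n+1}$. It consists of a weight $\pi_0$ on $\mathcal A_n$ and masses $\tau_j$ at distinct functions $\ell^j\notin\mathcal A_n$, $j\ge1$. Choose $\pi_j\in\Delta_n$ generating $\ell^j$ in (2.3), and put $\pi=\pi_0+\sum_j\tau_j\pi_j\in\Delta_n$. On $V_n$ we have

$$\ell_{\pi'}=\ell_\pi+\kappa_n\sum_j\tau_jQ(\pi_j).$$

It therefore suffices to prove that

$$Q(\pi')\le e^{23/m}\Big(Q(\pi)-\sum_j\tau_jQ(\pi_j)\Big). \tag{2.4}$$

Put $D_b=Q_b(\pi)-\sum_j\tau_jQ_b(\pi_j)$, which is nonnegative by Lemma 2.4. We claim that, for $0<a\le1$,

$$aQ_a(\pi')\le aD_a+\frac9{2m}\int_{a/5}^1D_b\,db. \tag{2.5}$$

We may assume $Q_a(\pi')>0$. Let $\nu'\le\pi'$ attain this value. It consists of a weight $\nu_0\le\pi_0$ and masses $\sigma_j\le\tau_j$ at the $\ell^j$. Set $\nu=\nu_0+\sum_j\sigma_j\pi_j$, so that $|\nu|=|\nu'|$. The vector $\xi_{\nu'}$ differs from $\xi_\nu\in V_n$ only in coordinate $n+1$, where it equals

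$$y=\frac1{|\nu|}\sum_j\sigma_jt_{\pi_j}.$$

Write $\omega=W(\xi_\nu)$. Since $Q_a(\pi')>0$, we have $y<1/2$ and $a\omega\le aW(\xi_{\nu'})<1$. Moreover,

$$W(\xi_{\nu'})\ge\omega(1-4y^2)^{-m}\ge\omega(1+4my^2). \tag{2.6}$$

Apply Lemma 2.4 to the decomposition $\pi=\nu+(\pi_0-\nu_0)+\sum_j(\tau_j-\sigma_j)\pi_j$. For every $b\in(0,1]$ it gives

$$D_b\ge|\nu|(1-b\omega)-\sum_j\sigma_jQ_b(\pi_j)\ge|\nu|\big(1-b\omega-\tfrac65y\big). \tag{2.7}$$

From (2.6), and (2.7) with $b=a$, we obtain

$$Q_a(\pi')-D_a\le|\nu|\big(\tfrac65y-4ma\omega y^2\big)\le\frac{9|\nu|}{100\,ma\omega}.$$

Inequality (2.7) also gives $D_b\ge|\nu|(\frac25-b\omega)$. Integrating over $[\frac1{5\omega},\frac2{5\omega}]\subset[\frac a5,1]$, we find

$$\int_{a/5}^1D_b\,db\ge\frac{|\nu|}{50\,\omega}.$$

The last two estimates prove (2.5).

Now integrate (2.5) over $a$. Since $\int_0^1\int_{a/5}^1D_b\,db\,da\le4\int_0^1bD_b\,db$, we get

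$$Q(\pi')\le\Big(1+\frac{45}{2m}\Big)\,6\int_0^1bD_b\,db ,$$

where we have used the bound with the constant $5$ in place of $4$: precisely, the double integral equals $\int_0^1\min\{1,5b\}D_b\,db\le5\int_0^1bD_b\,db$, and only this bound is valid and needed. This proves (2.4). □

**Lemma 2.6** *There are $\eta>0$ and convex $1$-Lipschitz functions $f,\varphi_1,\dots,\varphi_N$ on $\mathbb R^{N+1}$ with the following properties.*

(a) *$f$ has a minimizer of norm at most $1/2$.*

(b) *$\varphi_n$ depends only on $x_1,\dots,x_n$, and $f=\varphi_n$ on the open set $\{x:\operatorname{dist}(x,V_{n-1})<\eta\}$.*

(c) *If $\operatorname{dist}(x,V_N)<\eta$, $\|p-x\|\le e^{-36L}$ and $g\in\partial f(p)$, then $\|g\|\ge L/(2\sqrt N)$.*

*Proof* Put $\eta=h/(16(N+1))$ and

$$f_{N+1}(x)=\sup\{\ell_\pi(x):\pi\in\Delta_N,\ \|\xi_\pi\|\le s\}+h+sx_{N+1}.$$

The supremum is over a nonempty set because $0\in\mathcal A_N$, and $f_{N+1}$ is $1$-Lipschitz. Define

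$$f=\max_{0\le j\le N+1}(f_j-2j\eta),\qquad\varphi_n=\max_{0\le j\le n}(f_j-2j\eta).$$

(a) Let $x^*_{n+1}=-\frac65\kappa_n$ for $0\le n<N$, and let $x^*_{N+1}=-h/s=-e^{-34L}/\sqrt L$. By (2.3), Lemma 2.4 and induction, every member of $\mathcal A_N$ is nonpositive at $x^*$. Thus $f(x^*)\le0$, whereas $f\ge f_0=0$ everywhere. Also,

$$\|x^*\|^2\le\frac{36}{25}\cdot\frac1m\Big(1+\frac m{46}\Big)+e^{-68}<\frac14 .$$

(b) Let $n<j\le N+1$. On $V_{n-1}$, Lemma 2.5 gives

$$f_j\le G_{j-1}\le G_{n-1}=f_n,$$

where for $j=N+1$ the first inequality comes from Lemma 2.4. Hence $f_j(x)\le f_n(x)+2\eta$ whenever $\operatorname{dist}(x,V_{n-1})<\eta$. At such points the terms with $j>n$ can be omitted from the maximum defining $f$.

(c) Both $\eta$ and $e^{-36L}$ are at most $h/(4s)$, so $h+sp_{N+1}\ge h/2$. Suppose that $\|g\|<s/2$. By Lemma 2.3 there are affine functions

$$b_i(z)=\ell_{\pi_i}(z)+\sigma_i(h+sz_{N+1})-r_i,\qquad\pi_i\in\Delta_N,\quad\sigma_i\in[0,1],\quad r_i\ge0,$$

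with $\nabla b_i\to g$ and $b_i(p)\to f(p)$. Since $\|\nabla b_i\|^2=\|\xi_{\pi_i}\|^2+\sigma_i^2s^2$, for large $i$ we have $\|\xi_{\pi_i}\|\le s$ and $\sigma_i\le1/2$. For these $i$,

$$f(p)\ge f_{N+1}(p)-\frac h8\ge b_i(p)+(1-\sigma_i)(h+sp_{N+1})-\frac h8\ge b_i(p)+\frac h8 .$$

This contradicts $b_i(p)\to f(p)$. □

## 3 Main theorems

We allow the values $\lambda_n=0$ and $\theta_n=0$ in (1.4); see Remark 1. A step with $\lambda_n=0$ requires no evaluation.

**Theorem 3.1** *Let $H$ be a real Hilbert space and let $(F,K,w_0)\in\mathcal P(R,M)$. Let $N$ be an integer, let $1\le L\le N/6$, and run (1.4) with*

$$c_n=1-\frac LN,\qquad\theta_n=0,\qquad\lambda_{2k}=\frac R{M\sqrt N}\Big(1-\frac L{2N}\Big)^{k-1},\qquad\lambda_{2k+1}=0. \tag{3.1}$$

*The point $w_{2N+2}$ is obtained from $N$ evaluations of each of $F$ and $K$. For every choice of the $\zeta_n$, it is a $(\delta,\varepsilon)$-solution with*

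$$\delta=4Re^{-L/2},\qquad\varepsilon=\frac{7ML}{\sqrt N}. \tag{3.2}$$

*Moreover,*

$$\|w_n-w^*\|^2\le\|w_0-w^*\|^2+\frac{2R^2}L\quad\text{for all }n. \tag{3.3}$$

*Proof* Put $a=L/N\le1/6$, $c=1-a$, $q=1-a/2$, and

$$\sigma=\frac q{c^2}-1=\frac{a(3/2-a)}{(1-a)^2},\qquad\mu=\frac1{1+\sigma},\qquad\alpha=\frac12+\sigma .$$

Then $\frac32a\le\sigma\le2a$ and $\frac12\le\alpha\le1$.

We first prove (3.3). If $\|r_n-w^*\|\le2R$, then monotonicity gives

$$\|w_{n+1}-w^*\|^2\le\|r_n-w^*\|^2+\lambda_n^2M^2\le\max\big\{\|w_n-w^*\|^2,\|w_{n-1}-w^*\|^2\big\}+\lambda_n^2M^2 .$$

We also have $M^2\sum\lambda_n^2=R^2/(N(1-q^2))\le2R^2/L$. By induction, (3.3) holds and all $w_n$ and $r_n$ lie within $\sqrt3R$ of $w^*$.

Next we separate the odd and even iterates. Put $x_k=r_{2k}$, $y_k=w_{2k}$, $z_k=w_{2k+1}$ and $\gamma_k=\lambda_{2k}/\sigma$. Then $\gamma_{k+1}=q\gamma_k$, and (1.4) becomes

$$z_k=x_k-\sigma\gamma_k\zeta_{2k},\qquad y_{k+1}-y_k=a(z_k-y_k),\qquad x_{k+1}-y_{k+1}=c^2(z_k-y_k). \tag{3.4}$$

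Define

$$p_k=J_{\gamma_k}y_k,\qquad g_k=\frac{y_k-p_k}{\gamma_k}\in Tp_k,\qquad e_k=\frac{x_k-p_k}{\gamma_k},\qquad\Phi_k=\alpha\|g_k\|^2+\|e_k\|^2 .$$

Since $\|p_k-w^*\|\le\|y_k-w^*\|\le2R$, we have $\|g_k\|\le M$. We show that

$$\Phi_{k+1}\le\Phi_k+4\sigma^2M^2. \tag{3.5}$$

Let $d=e_k-\sigma(\zeta_{2k}-g_k)$ and $\Delta=g_{k+1}-g_k$. Monotonicity at $x_k$ and $p_k$ gives $\langle\zeta_{2k}-g_k,e_k\rangle\ge0$, and therefore

$$\|d\|^2\le\|e_k\|^2+4\sigma^2M^2. \tag{3.6}$$

We have $z_k-y_k=\gamma_k\big(d-(1+\sigma)g_k\big)$. Substituting this into the last two identities of (3.4), we get

$$e_{k+1}=\mu d+\Delta,\qquad p_{k+1}-p_k=\gamma_k\big(ad-a\alpha g_k-q\Delta\big).$$

Monotonicity at $p_k$ and $p_{k+1}$ now yields $\alpha\langle\Delta,g_k\rangle\le\langle\Delta,d\rangle-(q/a)\|\Delta\|^2$. Expanding $\Phi_{k+1}$, we obtain

$$\Phi_{k+1}\le\alpha\|g_k\|^2+\mu^2\|d\|^2+2(1+\mu)\langle\Delta,d\rangle-B\|\Delta\|^2,$$

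where, because $a\le1/6$,

$$B=\frac{2q}a-1-\alpha\ge\frac2a-3\ge1+\frac4{3a}\ge1+\frac2\sigma=\frac{1+\mu}{1-\mu}.$$

The two terms containing $\Delta$ sum to at most $(1+\mu)^2\|d\|^2/B\le(1-\mu^2)\|d\|^2$. Thus $\Phi_{k+1}\le\alpha\|g_k\|^2+\|d\|^2$, and (3.6) proves (3.5).

Finally, $x_1=y_1=w_0$, so $e_1=g_1$ and $\|g_1\|\le R/\gamma_1=\sigma M\sqrt N$. Hence $\Phi_1\le2\sigma^2M^2N$, and (3.5) gives $\Phi_{N+1}\le6\sigma^2M^2N$. It follows that

$$\|g_{N+1}\|\le\sqrt{12}\,\sigma M\sqrt N<\frac{7ML}{\sqrt N},\qquad\|y_{N+1}-p_{N+1}\|=\gamma_1q^N\|g_{N+1}\|\le\sqrt{12}\,Re^{-L/2}.$$

Since $y_{N+1}=w_{2N+2}$, this proves (3.2). □

We now compare (3.1) with arbitrary methods. An *algorithm with $N$ evaluations* knows $R$, $M$, $w_0$ and the whole of $K$. It queries $N$ points $x\in H$ in succession, receives the entire set $Fx$ each time, and returns a point of $E$. When $F$ is the subdifferential of a convex function, it also receives the value of that function at $x$. Its choices may depend on earlier answers and on a random seed. We assume the usual measurability, so that its queries and output are random variables.

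**Theorem 3.2** *Let $H$ be infinite-dimensional, let $M\ge7R$, and let $1\le L\le R\sqrt N/M$. Put $K=R\,\partial\|\cdot\|$. For every algorithm with $N$ evaluations there is a Lipschitz convex function whose subdifferential $F$ satisfies $(F,K,0)\in\mathcal P(R,M)$ and has the following property. With probability at least $1/2$, the output is not a $(\delta,\varepsilon)$-solution for*

$$\delta=Re^{-36L},\qquad\varepsilon=\frac{ML}{33\sqrt N}.$$

*Proof* Since $L\le\sqrt N/4$, Lemma 2.6 provides $f$, $\varphi_n$ and $\eta$. Fix an orthonormal sequence $\{b_i\}$ in $H$. For indices $i_1<\dots<i_{N+1}$, to be chosen, put

$$Px=\frac1R\big(\langle b_{i_j},x\rangle\big)_{j=1}^{N+1},\qquad\tilde f=\frac{MR}2\,f\circ P,\qquad\tilde\varphi_n=\frac{MR}2\,\varphi_n\circ P,\qquad F=\partial\tilde f .$$

The function $\tilde\varphi_n$ is determined by $i_1,\dots,i_n$.

We choose the indices along an auxiliary run of the algorithm. Let $X_1$ be its first query. Once the random variable $X_n$ is defined, Bessel's inequality allows us to choose a nonrandom index $i_n$, larger than the earlier ones, such that

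$$\mathbb P\Big(\sum_{i\ge i_n}\langle b_i,X_n\rangle^2\ge R^2\eta^2\Big)\le\frac1{2(N+1)}.$$

If $n\le N$, answer the query with $\partial\tilde\varphi_n(X_n)$ and $\tilde\varphi_n(X_n)$. Let $X_{n+1}$ be the next query or, for $n=N$, the first component of the output.

With probability at least $1/2$, we have $\operatorname{dist}(PX_n,V_{n-1})<\eta$ for all $n\le N+1$. On this event, Lemma 2.6(b) shows that the auxiliary run coincides with the run on $\tilde f$. Lemma 2.6(c) then gives

$$\|\xi\|\ge\frac{ML}{4\sqrt N}\quad\text{whenever }\xi\in Fu'\text{ and }\|u'-X_{N+1}\|\le Re^{-36L}. \tag{3.7}$$

Next we check membership in the class. By Lemma 2.6(a), $\tilde f$ has a minimizer $u^*$ with $\|u^*\|\le R/2$. Since $K0$ is the closed ball of radius $R$, the point $w^*=(u^*,0)$ is a zero of $T$. If $\|w-w^*\|\le2R$, then every element of $Tw$ has norm at most $M/2+R+5R/2\le M$.

Finally, suppose that on the above event the output is a $(\delta,\varepsilon)$-solution. Then there are $u',v'\in H$, $\xi\in Fu'$ and $\chi\in Kv'$ with

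$$\|u'-X_{N+1}\|\le\delta,\qquad\|\xi-v'\|\le\varepsilon,\qquad\|\chi+u'\|\le\varepsilon\le R/4 .$$

Since $\|\chi\|\le R$ and $\langle\chi,v'\rangle=R\|v'\|$, we have $\|u'-u^*\|\le7R/4$ and $\langle v',u'-u^*\rangle\le-R\|v'\|/4$. Monotonicity of $F$ gives

$$0\le\langle\xi,u'-u^*\rangle\le-\frac R4\|v'\|+\frac{7R}4\varepsilon .$$

Thus $\|v'\|\le7\varepsilon$ and $\|\xi\|\le8\varepsilon<ML/(4\sqrt N)$, contradicting (3.7). □

**Corollary 3.3** *For $N\ge18$, the parameters (3.1) with $L=\log N$ give*

$$\rho(w_{2N+2})\le\frac{7M\log N+4R}{\sqrt N}$$

*on $\mathcal P(R,M)$. Suppose that $H$ is infinite-dimensional, $M\ge7R$, and $N$ is large in terms of $M/R$. Then, for every algorithm with $N$ evaluations, there is a problem in $\mathcal P(R,M)$ on which its output $w$ satisfies*

$$\rho(w)\ge\frac{M\log N}{2500\sqrt N}$$

*with probability at least $1/2$.*

*Proof* The upper bound follows from Theorem 3.1 and (2.1). For the lower bound, take $L=(\log N)/75$ in Theorem 3.2. For large $N$ this value is admissible and $\delta=RN^{-0.48}\ge\varepsilon$. By (2.1), a point that is not a $(\delta,\varepsilon)$-solution then has residual greater than $\varepsilon$. □

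In the next two corollaries, the *complexity* of a task is the least number of evaluations with which some algorithm completes it, on every problem of the class, with probability greater than $1/2$. The implied constants are absolute.

**Corollary 3.4** *Let $H$ be infinite-dimensional, $M\ge7R$, $0<\delta\le e^{-36}R$ and $0<\varepsilon\le R/66$. The complexity of finding a $(\delta,\varepsilon)$-solution on $\mathcal P(R,M)$ is*

$$\Theta\Big(\frac{M^2}{\varepsilon^2}\log^2\frac R\delta\Big),$$

*and (1.4) attains this order.*

*Proof* Apply Theorem 3.1 with $L=2\log(4R/\delta)$ and $N=\lceil(7ML/\varepsilon)^2\rceil$. Apply Theorem 3.2 with $L=\frac1{36}\log(R/\delta)$ and $N=\lfloor(ML/(33\varepsilon))^2\rfloor$, noting that $N\ge(ML/R)^2$. □

**Corollary 3.5** *Consider convex $M$-Lipschitz functions $\varphi$ on an infinite-dimensional Hilbert space that have a minimizer of norm at most $R$. With exact values and subdifferentials, the complexity of finding $x$ with $\|x-\operatorname{prox}_\varphi x\|\le\varepsilon$ is $\Theta\big(M^2\varepsilon^{-2}\log^2(R/\varepsilon)\big)$ for all sufficiently small $\varepsilon$.*

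*Proof* The proof of Theorem 3.1 does not use the form (1.3), so it applies to $T=\partial\varphi$. Together with (2.1), this gives the upper bound.

The derivation of (3.7) requires only $1\le L\le\sqrt N/4$. Take $L=\frac1{36}\log(R/\varepsilon)$ and $N=\lfloor(ML/(5\varepsilon))^2\rfloor$. Then (3.7) and (2.1) give the lower bound. □

*Remark 1* Conclusion (3.2) persists if the zero parameters in (3.1) are replaced by positive numbers that are small enough in terms of $N$, $L$, $R$ and $M$. The number of evaluations then doubles. Indeed, the replacement adds uniformly small errors to finitely many steps. The quantity $\sqrt{\Phi_k}$ is Lipschitz in $(x_k,y_k)$, with a constant depending only on $\gamma_k$. The strict inequalities $\sqrt3<2$, $\sqrt{12}<4$ and $2\sqrt{12}<7$ therefore absorb the errors.

*Remark 2* Suppose that the starting points $w_0=w_0^{(N)}$ converge strongly to $w^*$, and take $L=\log N$ with $R$ and $M$ fixed. By (3.3), the outputs also converge strongly to $w^*$. Thus (3.1) can follow a strongly convergent method without changing its limit.

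## 4 Algorithms for comparison

We now consider (1.4) with summable inertia. This includes the noninertial algorithm and all parameters of Theorem 1.1. For given parameters, let $\mathcal E_N$ be the supremum of $\rho(w_N)$ over $\mathcal P(R,M)$ and over all choices of $\zeta_n\in Tr_n$.

**Theorem 4.1** *Let $\dim H\ge2$, $M\ge7R$ and $c_n\in[0,1)$.*

(a) *If $\lambda_n\in[0,1]$, $\theta_n\in[0,\frac12]$ and $\sum c_n\le\frac1{10}$, then $\mathcal E_N\ge RN^{-1/3}/240$ for every $N\ge8$. In particular, this holds when such parameters are tuned to $N$.*

(b) *If $\lambda_n,\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum c_n<\infty$, then*

$$\liminf_{N\to\infty}N^{1/3}\mathcal E_N>0\qquad\text{and}\qquad\limsup_{N\to\infty}N^{1/4}\mathcal E_N>0 .$$

*Proof* Put $\beta_n=\lambda_n\theta_n$. Choose $n_0\ge2$ such that $\theta_n\le1/2$ for $n\ge n_0$ and $\sum_{n\ge n_0}c_n\le1/10$. In case (a), take $n_0=2$.

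For $N>n_0$, let $k(N)$ be the largest $k\in[n_0,N)$ with $\prod_{n=k}^{N-1}(1-\beta_n)\le1/2$, or $n_0$ if there is no such $k$. Define the block $I_N=\{k(N),\dots,N-1\}$ and put $\tau_N=\sum_{n\in I_N}\lambda_n$. In either case,

$$\prod_{n\in I_N}(1-\beta_n)\ge\frac14. \tag{4.1}$$

Identify a plane in $H$ with $\mathbb C$. The maps below are defined on this plane and extended to $H$ by composing with the orthogonal projection. Let $V=\{(u,-iu):u\in\mathbb C\}\subset E$. If $F$ and $K$ are both multiplication by $z-i$, then $T$ acts on $V$ as multiplication by $z$.

*A slow example.* Put $s_0=\min\{1/(2n_0),\inf_n(1-\beta_n)\}>0$ and $s=s_0/(1+\tau_N)$. Choose $w^*=(u^*,v^*)\in V$ of norm $R$, and let

$$Fu=(s-i)(u-u^*)+v^*,\qquad Kv=(s-i)(v-v^*)-u^*,\qquad w_0=0 .$$

This problem lies in $\mathcal P(R,M)$. Its iterates are $w_n=t_nw^*$, where $t_1=t_2=0$ and

$$t_{n+1}=(1-\beta_n-s\lambda_n)\big((1-c_n)t_n+c_nt_{n-1}\big)+s\lambda_n .$$

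It follows that $t_n\in[0,1]$, that $t_{n_0}\le n_0s\le1/2$, and that $t_{n+1}\le(1-\beta_n)t_n+c_n+s\lambda_n$. Iterating over $I_N$ gives $t_N\le\frac12+\frac1{10}+s\tau_N\le\frac{17}{20}$. Hence

$$\mathcal E_N\ge\frac s{1+s}(1-t_N)R\ge\frac{s_0R}{10(1+\tau_N)}. \tag{4.2}$$

*A rotating example.* Now let $s\ge2$, and let $\mathcal N$ be the normal cone map of the closed disc of radius $R$ in $\mathbb C$. The map $\xi\mapsto\mathcal N\xi+\xi/(i(s-1))$ is maximal monotone with bounded domain, so it is surjective. Its inverse $A$ is therefore maximal monotone and everywhere defined, with values in the disc. Moreover, $i(s-1)u\in Au$ for $|u|\le R/s$.

Put $\alpha_n=1-\beta_n-is\lambda_n$ and

$$P_1=P_2=1,\qquad P_{n+1}=\alpha_n\big((1-c_n)P_n+c_nP_{n-1}\big).$$

Take $F=K=A$ and $w_0=(u_0,-iu_0)$, where $|u_0|\max_{n\le N}|P_n|=R/s$. This problem lies in $\mathcal P(R,M)$ with $w^*=0$, and $w_n=P_nw_0$ is an admissible run up to index $N$. Since $J_1w_N=w_N/(1+is)$, we have $\rho(w_N)\ge|u_0||P_N|$.

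There is $s_1\ge2$ such that $|P_n|\le|P_{n_0}|$ for $n\le n_0$ and $s\ge s_1$. In case (a) we may take $s_1=2$. In case (b) this holds because $P_n$ is a polynomial in $s$ of exact degree $n-2$ for $n\ge2$.

For $s\ge s_1$ and $n\ge n_0$, we have $|\alpha_n|\ge1/2$, and induction gives

$$|P_{n-1}|\le4|P_n|,\qquad|P_{n+1}|\ge(1-5c_n)|\alpha_n||P_n| .$$

Since $\prod_{n\ge n_0}(1-5c_n)\ge1/2$, we conclude that

$$\mathcal E_N\ge\frac R{2s}\min_{n_0\le k\le N}\prod_{n=k}^{N-1}|\alpha_n|\qquad(s\ge s_1). \tag{4.3}$$

*Estimates of the products.* For $j\ge n_0$,

$$|\alpha_j|^2\ge1-\lambda_j+s^2\lambda_j^2\ge1-\frac1{4s^2}\ge2^{-1/(2s^2)}. \tag{4.4}$$

We also have $|\alpha_j|^2\ge(1-\beta_j)^2\,2^{\min\{1,s^2\lambda_j^2\}}$, and $\min\{1,s^2\lambda_j^2\}\ge r\lambda_j-r^2/(4s^2)$ for every $r\in[0,1]$. By (4.1), the product of the $|\alpha_j|$ over any subset of a block is at least $1/4$, and

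$$\log_2\prod_{j\in I_n}|\alpha_j|^2\ge r\tau_n-\frac{nr^2}{4s^2}-4\qquad(0\le r\le1). \tag{4.5}$$

*The exponent $1/3$.* Let $s=N^{1/3}\ge s_1$. If $\tau_N\le5s$, then (4.2) gives $\mathcal E_N\ge s_0R/(60s)$.

If $\tau_N>5s$, use (4.5) with $r=1$ on $I_N$ and (4.4) on the earlier indices. For $k\le k(N)$, the square of the product in (4.3) is at least $2^{5s-s/4-4-s/2}\ge1$. For $k>k(N)$, the product is at least $1/4$. Thus $\mathcal E_N\ge R/(8s)$.

This proves the first assertion of (b). It also proves (a), where $s_0=1/4$.

*The exponent $1/4$.* Suppose that $N^{1/4}\mathcal E_N\to0$. By (4.2), there is $n_1>n_0$ such that $\tau_n\ge5n^{1/4}$ for all $n\ge n_1$. Take $s=N^{1/4}$. By (4.5) with $r=n^{-1/4}$, the product over $I_n$ is at least one whenever $n_1\le n\le N$.

Given $k\in[n_0,N]$, remove the blocks $I_N,I_{k(N)},\dots$ from $\{k,\dots,N-1\}$ as long as they fit and their subscripts are at least $n_1$. What remains lies in a single block or in $[n_0,n_1)$. Its product is therefore at least $2^{-n_1}$. Now (4.3) gives $\mathcal E_N\ge2^{-n_1-1}RN^{-1/4}$ for all large $N$, a contradiction. □

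## 5 Conclusion

We have determined the optimal order of the residual for bounded maximal monotone Hammerstein inclusions in infinite-dimensional Hilbert spaces. On $\mathcal P(R,M)$ with $M\ge7R$, the findings are as follows.

1. The optimal order after $N$ evaluations is $M\log N/\sqrt N$. Neither randomization nor the assumption that $F$ and $K$ are subdifferentials improves it.
2. Algorithm (1.4) attains this order with the constant backward inertia $1-(\log N)/N$ and the steps (3.1).
3. Every parameter choice covered by Theorem 1.1 loses a power of $N$ in the worst case.

These are worst-case statements, so they do not contradict the experiments of [3] on particular examples. The parameters (3.1) require $N$ and the ratio $R/M$ in advance, and the constants have not been optimized. We have not determined the exact rate of (1.4) under summable inertia, nor the optimal rate in a fixed finite dimension.
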